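\documentclass{article}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\sx}{\mathbf{S}_x}
\newcommand{\sy}{\mathbf{S}_y}
\newcommand{\sxy}{\mathbf{S}_{xy}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\tpx}{\widetilde{\phi}}
\newcommand{\tpy}{\widetilde{\psi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Convergence Proof for\\ Scalable Canonical Correlation Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

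\begin{document}
\maketitle

\begin{abstract}
Canonical Correlation Analysis (CCA) extracts the most correlated directions from two views of a dataset. \textit{AppGrad}, due to Ma, Lu and Foster, computes them without whitening the data, and their main theorem states that it converges linearly inside an explicit ball. We give a short proof, based on reading each update as a gradient step toward the midpoint of the current iterate and its least squares target. The contraction then follows from one application of the Cauchy--Schwarz inequality. We recover the original radius, step size and rate. The same argument allows a step size independent of the eigengap, which improves the iteration bound from quadratic to linear in the inverse gap. The original proof takes two cosines to be nonnegative at every iteration, a condition missing from the printed statement. We assume it only at initialization, and show by a two dimensional example that the statement is false without it.
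\end{abstract}

\section{Introduction}
\subsection{Background}
Canonical Correlation Analysis \citep{hotelling36} takes two sets of features measured on the same samples and looks for linear combinations, one from each set, whose correlation is as large as possible. We work with its description by a singular value decomposition \citep{golub95}.

\begin{definition}
\label{def}
Let $\X\in\mathbb{R}^{n\times p_1}$ and $\Y\in\mathbb{R}^{n\times p_2}$ have full column rank, and put $\sx=\X^\top\X/n$, $\sy=\Y^\top\Y/n$, $\sxy=\X^\top\Y/n$. The canonical correlations $\lambda_1\geq\lambda_2\geq\cdots$ are the singular values of $\T=\sx^{-1/2}\sxy\sy^{-1/2}$, with $\lambda_2=0$ if $\min\{p_1,p_2\}=1$. A leading canonical pair is $(\phi_1,\psi_1)=(\sx^{-1/2}u_1,\sy^{-1/2}v_1)$, where $u_1,v_1$ are unit vectors with $\T v_1=\lambda_1u_1$ and $\T^\top u_1=\lambda_1v_1$.
\end{definition}

Forming $\T$ is expensive when there are many features. \citet{ma15} introduced the Augmented Approximate Gradient (\textit{AppGrad}) scheme, which touches the data only through matrix-vector products. Their Theorem~2.1 gives a linear rate of convergence to $(\phi_1,\psi_1)$, on a ball whose radius is determined by $\lambda_1^2-\lambda_2^2$.

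Their proof expands the squared error after one step and estimates the squared gradient and the cross term separately. It uses a lemma comparing normalized with unnormalized errors, an expansion in the canonical basis, a chain of inequalities between square roots, and a step size small enough for the first order gain to absorb the second order loss. Can the radius and the rate be obtained from a single estimate?

\subsection{Related Work}
\textit{AppGrad} descends from alternating least squares \citep{golub95,lu14}. \citet{wang15} arrived at the same rank-one iteration while studying deep CCA, and \citet{wang16} describe it as alternating least squares with one gradient step per subproblem. Later work obtains global convergence by solving the subproblems to a prescribed accuracy, within power or shift-and-invert iterations \citep{ge16,wang16,allenzhu17,xu19}. Those results concern algorithms with an inner loop and do not give the theorem studied here. The only earlier proof of it that we know is the original one.

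Three of our ingredients are borrowed. Averaging a map with the identity goes back to \citet{krasnoselskii55}. Lemma~\ref{step} is a version for quadratics of the standard three-point estimate for a gradient step; compare \citet[Lemma~2.3]{beck09}. The two observations behind Lemma~\ref{target}, bounding a sine by a distance and splitting off the leading canonical direction, both occur in the proof of \citet{ma15}. We prove both lemmas in full.

\subsection{Main Contribution}
Our contribution is a midpoint argument for the convergence of \textit{AppGrad}. \textit{First}, it is simpler. The squared gradient and the cross term combine into one square, which is bounded in one line. The comparison lemma, the separate estimate of the cross term and the tuning of the step size are no longer needed. \textit{Second}, it proves more. Every step size up to $1/(2L_1)$ is allowed, where $L_1$ bounds the eigenvalues of $\sx$ and $\sy$, and the original rate is a special case. \textit{Third}, it closes a gap. The original proof treats a sign condition on all iterates as costing no generality. We show that the theorem fails if the condition is dropped, and that the condition holds at every iteration if it holds at the first.

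Section~2 describes the scheme and states the theorem, and Section~3 concludes. The complete proof of the theorem is in Section~4.

\section{Algorithm}
As in Theorem~2.1 of \citet{ma15}, we consider the leading canonical pair. We write $\|\cdot\|$ for the Euclidean norm, $\ip{u}{v}_x=u^\top\sx v$ and $\ip{u}{v}_y=u^\top\sy v$ for the inner products defined by the data, and $\|\cdot\|_x$, $\|\cdot\|_y$ for their norms. Thus $\|\phi_1\|_x=\|\psi_1\|_y=1$.

\subsection{An Optimization Perspective}
For fixed $\psi$, the minimizer of $\|\X\phi-\Y\psi\|^2$ is $\A\psi$, where $\A=\sx^{-1}\sxy=\sx^{-1/2}\T\sy^{1/2}$. Definition~\ref{def} gives $\A\psi_1=\lambda_1\phi_1$ and
\begin{equation}
\label{svd}
\ip{w}{\psi_1}_y=0\quad\Longrightarrow\quad \ip{\A w}{\phi_1}_x=0\ \text{ and }\ \|\A w\|_x\leq\lambda_2\|w\|_y .
\end{equation}
The same facts hold with the two views exchanged.

\begin{algorithm}[tb]
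\caption{\textit{AppGrad} \citep[Algorithm~3]{ma15}}
\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} $\X,\Y$, nonzero vectors $\tpx^0,\tpy^0$, step size $\eta$
\FOR{$t=0,1,2,\dots$}
\STATE $\phi^t=\tpx^t/\|\tpx^t\|_x,\qquad \psi^t=\tpy^t/\|\tpy^t\|_y$
\STATE $\tpx^{t+1}=\tpx^t-\eta\,(\sx\tpx^t-\sxy\psi^t)$
\STATE $\tpy^{t+1}=\tpy^t-\eta\,(\sy\tpy^t-\sxy^\top\phi^t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Alternating least squares replaces $\tpx^t$ by the target $\A\psi^t$. \textit{AppGrad} (Algorithm~\ref{alg}) takes one gradient step toward that target. This is also a gradient step, with twice the step size, toward the midpoint:
\begin{equation}
\label{mid}
\tpx^{t+1}=\tpx^t-\eta\,\sx\big(\tpx^t-\A\psi^t\big)
=\tpx^t-2\eta\,\sx\Big(\tpx^t-\frac{\tpx^t+\A\psi^t}{2}\Big).
\end{equation}
The second form is the one to analyze, because the targets can be farther than the iterates from the intended limit $(\tpx_1,\tpy_1)=\lambda_1(\phi_1,\psi_1)$. For example, let $(\phi_2,\psi_2)$ be the second canonical pair and $0<\epsilon<\lambda_2$. In the norms of the data, $(\tpx_1,\epsilon\psi_2)$ has squared error $\lambda_1^2+\epsilon^2$, while its pair of targets $(\lambda_2\phi_2,\tpy_1)$ has squared error $\lambda_1^2+\lambda_2^2$. Our proof shows that the pair of midpoints does contract the error throughout the region of the theorem.

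\subsection{Convergence of the \textit{AppGrad} Scheme}
The error is measured by $e_t=\|\tpx^t-\tpx_1\|^2+\|\tpy^t-\tpy_1\|^2$. The hypotheses printed in \citet[Theorem~2.1]{ma15} are that, for some $L_1,L_2\geq1$,
\begin{equation}
\label{hyp}
\lambda_1>\lambda_2,\qquad L_2^{-1}\I\preceq\sx,\sy\preceq L_1\I,\qquad e_0<2(\lambda_1^2-\lambda_2^2)/L_1 .
\end{equation}
Their conclusion is \eqref{original} below. Their proof begins by choosing the signs of $\phi_1$ and $\psi_1$ so that the cosines $\ip{\phi^t}{\phi_1}_x$ and $\ip{\psi^t}{\psi_1}_y$ are nonnegative. The two signs can only be changed together, however, since $(-\phi_1,\psi_1)$ has correlation $-\lambda_1$. This choice is therefore an assumption, and no adjustment of the step size or the rate can replace it.

\begin{proposition}
\label{counter}
There are data and an initialization satisfying \eqref{hyp} such that $e_1>e_0$ for every $\eta>0$.
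\end{proposition}
\begin{proof}[Proof of Proposition~\ref{counter}]
Let $\X$ consist of columns $1,2$ and $\Y$ of columns $1,3$ of $\sqrt3\,\I_3$. Then $\sx=\sy=\I_2$ and $\sxy=\mathrm{diag}(1,0)$, so $\lambda_1=1$ and $\lambda_2=0$. Take $L_1=L_2=1$ and $\phi_1=\psi_1=(1,0)$. Start from $\tpx^0=(-0.05,0)$ and $\tpy^0=(0.3,0.4)$, so that $\phi^0=(-1,0)$ and $\psi^0=(0.6,0.8)$. This start is closer to $(\tpx_1,\tpy_1)$ than to its negative. The stacked error is $(-1.05,0,-0.7,0.4)$, and one step adds $\eta\,(0.65,0,-1.3,-0.4)$ to it. Hence $e_0=1.7525<2$ and $e_1=e_0+0.135\,\eta+2.2725\,\eta^2$.
\end{proof}

It is enough to make the assumption at $t=0$.

\begin{theorem}
\label{thm}
Assume \eqref{hyp}, and that $\ip{\phi^0}{\phi_1}_x\geq0$ and $\ip{\psi^0}{\psi_1}_y\geq0$. Put
\[
\gamma=\frac{2(\lambda_1^2-\lambda_2^2)-L_1e_0}{2\lambda_1^2}\in(0,1],\qquad \delta=1-\sqrt{1-\gamma}.
\]
For every step size $0<\eta\leq1/(2L_1)$, the iterates of AppGrad are well defined and
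\begin{equation}
\label{rate}
e_t\leq\Big(1-\frac{\eta\gamma}{L_2}\Big)^te_0\qquad\text{for all }t\geq0 .
\end{equation}
In particular, $\eta=\delta/(6L_1)$ gives
\begin{equation}
\label{original}
e_t\leq\Big(1-\frac{\delta^2}{6L_1L_2}\Big)^te_0\qquad\text{for all }t\geq0 .
\end{equation}
\end{theorem}

\begin{remark}
A view whose initial cosine is nonpositive contributes more than $\lambda_1^2$ to $L_1e_0$. The sign condition is therefore automatic when $L_1e_0\leq\lambda_1^2$, and so it holds on the whole ball in \eqref{hyp} when $\lambda_2^2\geq\lambda_1^2/2$. In general it removes from the ball only those starts whose two cosines have strictly opposite signs.
\end{remark}

\begin{remark}
With $\eta=1/(2L_1)$, which requires no knowledge of $\lambda_1$, $\lambda_2$ or $e_0$, we have $e_t\leq\epsilon e_0$ once $t\geq2L_1L_2\gamma^{-1}\log(1/\epsilon)$. The corresponding bound from \eqref{original} is $6L_1L_2\delta^{-2}\log(1/\epsilon)$, and $\gamma/2\leq\delta\leq\gamma$. \citet[Table~1]{wang16} already list a cost linear in the inverse gap for AppGrad, citing the original theorem. That dependence follows from \eqref{rate}, but not from \eqref{original}.
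\end{remark}

\section{Conclusions and Future Work}
\textit{AppGrad} converges because half a step of alternating least squares contracts the error, and a gradient step toward the half step inherits the contraction. This gives the guarantee of \citet{ma15} with its original constants, under the sign condition that it needs, and permits a constant step size. We have not treated the rank-$k$ or stochastic schemes. Identity \eqref{mid} holds for the rank-$k$ update as well, so a matrix version of Lemma~\ref{target} would be the natural next step.

\section{Proofs}
\subsection{Preliminaries}
Fix an iteration $t$ at which $\tpx^t$ and $\tpy^t$ are nonzero, and write
\[
d=\tpx^t-\tpx_1,\qquad g=\A\psi^t-\tpx_1,\qquad r=\|d\|_x,\qquad s=\|\tpy^t-\tpy_1\|_y .
\]
Here $d$ is the error of the iterate and $g$ is the error of its target. The first lemma describes a gradient step, and the second bounds $g$.

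\begin{lemma}
\label{step}
For $0<\tau\leq1/L_1$ and any $m\in\mathbb{R}^{p_1}$,
\[
\|d-\tau\sx(d-m)\|^2\leq\|d\|^2-\tau\|d\|_x^2+\tau\|m\|_x^2 .
\]
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{step}]
Since $\tau\sx^2\preceq\sx$, the left side is at most $\|d\|^2-2\tau\ip{d}{d-m}_x+\tau\|d-m\|_x^2$, which equals the right side.
\end{proof}

\begin{lemma}
\label{target}
If $c=\ip{\psi^t}{\psi_1}_y\geq0$, then $\|g\|_x^2\leq\min\{1,s^2/\lambda_1^2\}\,(\lambda_2^2+s^2)$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{target}]
Write $\psi^t=c\psi_1+w$ and $\sigma=\|w\|_y=\sqrt{1-c^2}$. In the norm $\|\cdot\|_y$, the line spanned by $\tpy^t$ is at distance $\lambda_1\sigma$ from $\tpy_1$, so $\sigma\leq\min\{1,s/\lambda_1\}$. Now $g=\lambda_1(c-1)\phi_1+\A w$, and $0\leq1-c\leq\sigma^2$ because $c\geq0$. By \eqref{svd},
\[
\|g\|_x^2\leq\lambda_1^2\sigma^4+\lambda_2^2\sigma^2\leq\sigma^2(s^2+\lambda_2^2).\qedhere
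\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm}}
Suppose that at time $t$ both iterates are nonzero, both cosines are nonnegative, and $e_t\leq e_0$. This is true for $t=0$. We show that $e_{t+1}\leq(1-\eta\gamma/L_2)e_t$ and that the same properties hold at time $t+1$.

\medskip\noindent\textbf{The error contracts.}
Let $N=r^2+s^2$, so that $e_t/L_2\leq N\leq L_1e_0$. By Lemma~\ref{target} and the Cauchy--Schwarz inequality,
\[
\|d+g\|_x^2\leq\Big(r+s\,\frac{\sqrt{\lambda_2^2+s^2}}{\lambda_1}\Big)^2\leq N\Big(1+\frac{\lambda_2^2+s^2}{\lambda_1^2}\Big).
\]
In view of \eqref{mid}, Lemma~\ref{step} with $\tau=2\eta$ and $m=(d+g)/2$ gives
\[
\|\tpx^{t+1}-\tpx_1\|^2\leq\|d\|^2-2\eta r^2+\frac{\eta N}{2}\Big(1+\frac{\lambda_2^2+s^2}{\lambda_1^2}\Big).
\]
Adding the same inequality for the other view, in which $r$ and $s$ trade places, we obtain
\[
e_{t+1}\leq e_t-\eta N\,\frac{2(\lambda_1^2-\lambda_2^2)-N}{2\lambda_1^2}\leq e_t-\eta\gamma N\leq\Big(1-\frac{\eta\gamma}{L_2}\Big)e_t .
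\]

\medskip\noindent\textbf{The signs persist.}
This is the step that the original proof assumes. Let $h=d-L_1^{-1}\sx(d-g)$. Apply $\|h\|_x^2\leq L_1\|h\|^2$, Lemma~\ref{step} with $\tau=1/L_1$ and $m=g$, and then Lemma~\ref{target}:
\[
\|d\|_x^2+\|h\|_x^2\leq L_1\|d\|^2+\|g\|_x^2\leq L_1\|d\|^2+s^2+\lambda_2^2\leq L_1e_t+\lambda_2^2<2\lambda_1^2 .
\]
Hence $\|(d+h)/2\|_x<\lambda_1$, and $z=\tpx_1+(d+h)/2$ satisfies $\ip{z}{\phi_1}_x>0$. Since
\[
\tpx^{t+1}=(1-2\eta L_1)\,\tpx^t+2\eta L_1\,z\qquad\text{and}\qquad0<2\eta L_1\leq1,
\]
we get $\ip{\tpx^{t+1}}{\phi_1}_x>0$, and in particular $\tpx^{t+1}\neq0$. The other view is symmetric.

\medskip
Induction now gives \eqref{rate}. Finally, $0<\delta\leq\gamma\leq1$, so $\eta=\delta/(6L_1)$ is an allowed step size and $\eta\gamma/L_2\geq\delta^2/(6L_1L_2)$. This proves \eqref{original}. \qed

\end{document}
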